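# Convergence of String-Averaging with Unrestricted Strings for a Slowly Growing Family of Linear Constraints

Claude

*Autonomous unpublished manuscript*

We study string-averaging projections for consistent countable systems of linear equations and inequalities in $\mathbb R^n$. We prove convergence under conditions on the weights and on the number of distinct constraints in use, with no restriction on the lengths of the strings. Suppose, for example, that the $k$-th string runs through the first $N_k\to\infty$ equations in any order and with any repetitions. Then the iterates converge to a solution if $\sum_k N_k^{-(2^{n-1}-1)}=\infty$, and for $n\ge2$ they may diverge whenever $\sum_k N_k^{-2^{n-2}}<\infty$. The main tool is a version of the Kirchheim–Kopecká–Müller inequality whose constant is polynomial in the number of subspaces. For linear subspaces we determine the best exponent up to a factor smaller than two.

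Keywords: Convex feasibility, infinite product, Kaczmarz method, orthogonal projection, string-averaging.

2020 Mathematics Subject Classification: 47H09, 47J25, 65F10, 90C25.

## 1. Introduction

The convex feasibility problem asks for a common point of closed convex sets $C_i$. Projection methods look for it by means of the nearest point mappings $P_i$. The string-averaging algorithm of Y. Censor, T. Elfving and G. T. Herman [4], which includes the methods of Kaczmarz and Cimmino, has the following form.

Initialization: fix a point $x_0$.

Iterative step: choose finitely many strings of indices, apply to $x_k$ the projections listed in each string, and let $x_{k+1}$ be a weighted average of the end points.

For finitely many intersecting sets in $\mathbb R^n$, convergence holds as soon as each index receives an infinite total weight [1, 10]. For countably many sets this is false [5, 10], and T. Y. Kong, H. Pajoohesh and G. T. Herman [10] asked how the strings and weights should be chosen.

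A. J. Zaslavski [16] extended one of their answers to a class of quasi-nonexpansive operators in normed spaces. In his condition an index $i\le s$ is counted only if it occurs among the first $d_s$ entries of a string, where $d_s$ does not depend on $k$. K. Barshad and Y. Censor [2] require each index to recur with bounded gaps. The quasi-cyclic order of P. Tseng [15] allows growing cycles, provided that the reciprocals of their lengths have a divergent sum.

All of these conditions limit the number of steps taken before a constraint is visited. For a finite family that number is irrelevant. This suggests counting only the *distinct* constraints and asking how fast their number may grow.

In this paper we show that for linear constraints in $\mathbb R^n$ the threshold is a power of $k$ whose exponent is exponentially small in $n$. Suppose that $n\ge2$ and that the $k$-th iteration consists of one arbitrary string whose entries are exactly the first $\lceil k^\gamma\rceil$ equations of a consistent system. Then

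- convergence is guaranteed if $0<\gamma\le 1/(2^{n-1}-1)$;
- it can fail if $\gamma>1/2^{n-2}$.

Our convergence theorem also covers polyhedra (with $2^n-1$ in place of $2^{n-1}-1$), variable weights and summable errors. We do not treat non-polyhedral sets, and for $n\ge3$ we do not find the exact exponent.

The proof rests on an inequality. B. Kirchheim, E. Kopecká and S. Müller [8], following their work [7] on lines, showed that every orbit of projections onto $N$ linear subspaces of dimension at most $d$ satisfies
$$\|x_m-x_0\|^2\le c(N,d)\sum_{i=1}^m\|x_i-x_{i-1}\|^2 .$$
The constant cannot be independent of $d$ when $N\ge3$ [11, 14]. For countable families it is the growth in $N$ that matters, and to our knowledge this growth has not been determined before. We prove that for fixed $d\ge1$ the best constant lies, up to constant factors, between $N^{2^{d-1}}$ and $N^{2^d-1}$.

## 2. Preliminaries

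All spaces are real. We write $\rho(x,D)$ for the distance from $x$ to $D$. A *flat* is a nonempty affine subspace $L$ of finite dimension. We denote by $P_L$ the projection onto $L$ and by $\pi_L$ its linear part.

In this section $E$ is a Euclidean space, $\mathcal L$ is a nonempty family of at most $N$ flats in $E$, all of dimension $d$, and $S$ is their union. A mapping $V:E\to E$ is *tangent* to $\mathcal L$ if $\pi_LV(x)=V(x)$ whenever $x\in L\in\mathcal L$. For $x,y,u\in E$ set
$$h_x(u)=\sup\{\langle V(x),u\rangle:\ V\text{ is nonexpansive and tangent to }\mathcal L\}\in[0,\infty],$$
$$g(x,y)=h_x(y-x),\qquad c(x,y)=\|y-x\|^2+g(x,y).$$
Each $h_x$ is even and subadditive, and
$$h_y(u)\le h_x(u)+\|x-y\|\,\|u\|, \tag{1}$$
$$h_x(u)=0\quad\text{if } x\in L\in\mathcal L\text{ and }\pi_Lu=0. \tag{2}$$
Hence for arbitrary points $y_0,\dots,y_q$, with $s_i=\|y_i-y_{i-1}\|$,
$$g(y_0,y_q)\le\sum_{i=1}^q g(y_{i-1},y_i)+\eta,\qquad \eta:=\sum_{i=1}^q\|y_{i-1}-y_0\|s_i\le\sum_{j<i}s_js_i. \tag{3}$$
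In particular,
$$c(y_0,y_2)\le3c(y_0,y_1)+3c(y_1,y_2). \tag{4}$$

We need two auxiliary results. The first one lowers the dimension of the flats at the price of squaring their number. Objects associated with a family $\mathcal L'$ carry a prime.

**Lemma 2.1.** *Let $d\ge1$. There is a nonempty family $\mathcal L'$ of at most $dN^2$ flats of dimension $d-1$ such that*
$$h'_x\le3h_x\quad\text{for all }x\in S', \tag{5}$$
$$\rho(x,S')\,\|y-x\|\le3g(x,y)\quad\text{whenever }x,y\in L\in\mathcal L. \tag{6}$$
*If all members of $\mathcal L$ contain the origin, then $\mathcal L'$ can be chosen with the same property.*

**Proof.** Consider an ordered pair $L,K\in\mathcal L$, possibly with $K=L$. Let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be the singular values of the restriction of $I-\pi_K$ to $\pi_L(E)$, and let $e_1,\dots,e_d$ be a corresponding orthonormal basis of $\pi_L(E)$. The nonnegative quadratic function $\rho(\cdot,K)^2$ attains its minimum over $L$ at a point $o$. We take $o=0$ if $0\in L\cap K$. With $\xi_l(x)=\langle x-o,e_l\rangle$ we have
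$$\rho(x,K)^2=\rho(o,K)^2+\sum_{l=1}^d\sigma_l^2\xi_l(x)^2,\qquad x\in L. \tag{7}$$
Let $\mathcal L'$ consist of the flats $\{x\in L:\xi_l(x)=0\}$, $l=1,\dots,d$, obtained from all the pairs.

Let $V$ be nonexpansive and tangent to $\mathcal L'$. Let $x\in L$, $y\in K$ and $v=V(x)$. The vector $V(x-\xi_l(x)e_l)$ belongs to $\pi_L(E)$ and is orthogonal to $e_l$. Therefore
$$|\langle v,e_l\rangle|\le|\xi_l(x)|,\qquad \|(I-\pi_L)v\|\le|\xi_1(x)|.$$
Since $L$ and $K$ have the same dimension, $\|\pi_K(I-\pi_L)\|=\|(I-\pi_K)\pi_L\|=\sigma_1$. By (7), both terms on the right-hand side of
$$(\pi_L-\pi_K)v=(I-\pi_K)\pi_Lv-\pi_K(I-\pi_L)v$$
have norm at most $\rho(x,K)\le\|x-y\|$. Thus
$$\|\pi_LV(x)-\pi_KV(y)\|\le3\|x-y\|.$$
Consequently the formula $W(x)=\pi_LV(x)$, $x\in L\in\mathcal L$, defines a 3-Lipschitz mapping on $S$. By Kirszbraun's theorem [9] it extends to a 3-Lipschitz mapping $W:E\to E$. The mapping $W/3$ is nonexpansive and tangent to $\mathcal L$.

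Every member of $\mathcal L'$ lies in a member of $\mathcal L$, so $W=V$ on $S'$. This gives (5).

Now let $x\ne y$ belong to $L$ and take $V=\rho(\cdot,S')(y-x)/\|y-x\|$. This mapping is nonexpansive and vanishes on $S'$, and $W(x)=V(x)$. This gives (6). □

The second result says that, away from $S'$, the function $c$ satisfies the triangle inequality for any number of steps up to a factor of order $N$.

**Lemma 2.2.** *There is an absolute constant $A\ge1$ with the following property. Let $d\ge1$, let $x_0,\dots,x_m\in S$, put $R=\rho(x_0,S')$, and assume that $\|x_i-x_0\|\le R/2$ for all $i$. Then*
$$c(x_0,x_m)\le AN\sum_{i=1}^m c(x_{i-1},x_i).$$

**Proof.** We may assume that $R>0$ and that the sum is finite. Assign to each point of $S$ one member of $\mathcal L$ which contains it, and call this flat its *label*. We use the following terms.

- A *chain* is a sequence obtained from $x_0,\dots,x_m$ by deleting interior terms.
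- A step of a chain is a *slide* if its ends have the same label, and a *hop* otherwise.
- A *segment* is a run of consecutive steps.
- A *loop* is a segment which contains a hop and whose ends have the same label.
- A chain is *$r$-reduced* if all its loops have length greater than $r$.

For a segment $J$, let $\ell(J)$ be the sum of the lengths of its steps and $\ell_s(J)$ the sum of the lengths of its slides. Let $Q(J)$ be the sum of the squared lengths of its hops and $G(J)$ the sum of $g$ over all its steps. Put
$$\mathcal E(J)=G(J)+32NQ(J).$$
All the points are at distance at least $R/2$ from $S'$. Hence (6) gives
$$\ell_s(J)\le6G(J)/R. \tag{8}$$

*Step 1. Every segment $J$ of an $r$-reduced chain satisfies*
$$\min\{r,\ell(J)\}\,\ell(J)\le8NQ(J)+2r\ell_s(J). \tag{9}$$

Suppose first that $J$ has at most $2N$ hops. If $\ell(J)\le2\ell_s(J)$, then (9) is clear. Otherwise the hops make up at least half of the length, and $\ell(J)^2\le8NQ(J)$ by the Cauchy–Schwarz inequality.

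If $J$ has more hops, cut it into segments having between $N$ and $2N$ hops each. There are at most $N$ labels, so each of these segments contains a loop and has length greater than $r$. Adding the inequalities (9) for these segments, we obtain (9) for $J$.

*Step 2. For every $r$-reduced chain $\Gamma$ there is a $2r$-reduced chain $\tilde\Gamma$ such that*
$$\mathcal E(\tilde\Gamma)\le(1+48r/R)\,\mathcal E(\Gamma). \tag{10}$$

As long as the current chain has a loop of length at most $2r$, delete the interior points of one such loop. This turns the loop into a slide, which we call *new*. The number of hops decreases each time, so the process ends with a $2r$-reduced chain $\tilde\Gamma$.

Each new slide $(x,y)$ replaces a loop $J$ of $\Gamma$. We show, by induction on the order of creation, that
$$g(x,y)\le G(J)+4r\ell(J)-2r^2. \tag{11}$$
Suppose that the loop just erased consisted of $p$ new slides and of steps of $\Gamma$ of total length $\lambda$. Apply (3) to this loop and (11) to the $p$ slides. We get
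$$g(x,y)\le G(J)+4r(\ell(J)-\lambda)-2pr^2+\eta.$$
It therefore suffices to show that $\eta\le4r\lambda+2(p-1)r^2$.

The erased loop has length at most $2r$, so $\eta\le2r^2$. This settles the case $p\ge2$. If $p\le1$, every product $s_js_i$ in (3) involves a step of $\Gamma$, and so $\eta\le2r\lambda$. This settles the case $p=1$. If $p=0$, then $\lambda=\ell(J)>r$, and hence $2r\lambda\le4r\lambda-2r^2$. Thus (11) holds.

Since $\ell(J)>r$, it follows from (8), (9) and (11) that
$$g(x,y)\le G(J)+32NQ(J)+8r\ell_s(J)\le(1+48r/R)\,\mathcal E(J).$$
The new slides of $\tilde\Gamma$ replace non-overlapping segments of $\Gamma$, and all other steps are unchanged. This proves (10).

*Step 3.* Hops have positive length, so the original chain is $2^{-k}R$-reduced for some natural number $k$. Apply Step 2 with $r=2^{-k}R,\dots,R/2$. We obtain an $R$-reduced chain $\Gamma$ with
$$\mathcal E(\Gamma)\le\exp(48)\cdot32N\sum_{i=1}^m c(x_{i-1},x_i).$$
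All its points are within $\min\{R,\ell(\Gamma)\}$ of $x_0$. By (3), (9) and (8),
$$c(x_0,x_m)\le G(\Gamma)+2\min\{R,\ell(\Gamma)\}\ell(\Gamma)\le25G(\Gamma)+16NQ(\Gamma)\le25\,\mathcal E(\Gamma).$$
The lemma follows. □

The idea of testing an orbit against Lipschitz fields tangent to the subspaces comes from [7, 8], where the fields are gradients. Here Lemma 2.2 makes it unnecessary to construct a potential. Lemma 2.1 can be viewed as a linear, quantitative analogue of the Lipschitz stratifications of T. Mostowski [12].

The paper has three theorems. Theorem 3.1 is the polynomial inequality. Theorem 4.1 is the convergence theorem. Theorem 5.1 shows that in both of them the exponent must grow exponentially with the dimension.

## 3. The first result

**Theorem 3.1.** *For every integer $d\ge0$ there is a constant $K_d$ with the following property. Let $\mathcal L$ be a family of at most $N$ flats of dimension at most $d$ in a Hilbert space, and let $x_i=P_{L_i}(x_{i-1})$ with $L_i\in\mathcal L$, $i=1,\dots,m$. Then*
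$$\|x_m-x_0\|^2\le K_dN^{\alpha_d}\sum_{i=1}^m\|x_i-x_{i-1}\|^2, \tag{12}$$
*where $\alpha_d=2^{d+1}-1$. If the flats have a common point, then (12) holds with $\alpha_d=2^d-1$.*

**Proof.** If there is a common point, we translate it to the origin. We may work in the Euclidean space spanned by $x_0$ and the flats. For each $L$, add to this space an orthogonal summand $E_L$ of dimension $d-\dim L$ and replace $L$ by $L\oplus E_L$. The orbit does not change. Thus we may assume that we are in the setting of Section 2.

We show by induction on $d$ that there is a constant $B_d$ such that *arbitrary* points $x_0,\dots,x_m\in S$ satisfy
$$\|x_m-x_0\|^2\le B_dN^{\alpha_d}\,\Sigma,\qquad \Sigma:=\sum_{i=1}^mc(x_{i-1},x_i). \tag{13}$$

Let $d=0$. Then $S$ has at most $N$ points. After removing closed subpaths, fewer than $N$ steps remain, so $\|x_m-x_0\|^2\le N\Sigma$. If all the flats contain the origin, then $S=\{0\}$ and (13) holds with $\alpha_0=0$.

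Let $d\ge1$ and $\Sigma<\infty$, and take $\mathcal L'$ from Lemma 2.1. Set $i_0=0$. Given $i_j$, put
$$y_j=x_{i_j},\qquad R_j=\rho(y_j,S'),$$
and let $i_{j+1}$ be the first $i>i_j$ for which $\|x_i-y_j\|>R_j/2$. Stop at $j=q$ when there is no such $i$.

Lemma 2.2 applies to the points with indices $i_j,\dots,i_{j+1}-1$, and also to those with indices $i_q,\dots,m$. Together with (4) it gives
$$\sum_{j<q}c(y_j,y_{j+1})\le3AN\Sigma,\qquad \|x_m-y_q\|^2\le AN\Sigma. \tag{14}$$
If $q=0$, then (13) follows. Assume that $q\ge1$.

Let $p_j$ be a point of $S'$ nearest to $y_j$. For $j<q$ put $s_j=\|y_{j+1}-y_j\|$. Then
$$R_j\le2s_j,\qquad R_{j+1}\le3s_j,\qquad\|p_{j+1}-p_j\|\le6s_j. \tag{15}$$
The vector $y_j-p_j$ is orthogonal to any member of $\mathcal L'$ containing $p_j$. By (1), (2), (5) and (15),
$$h'_{p_j}(y_j-p_j)=0,\qquad h'_{p_j}(p_{j+1}-y_{j+1})\le18s_j^2,$$
$$h'_{p_j}(y_{j+1}-y_j)\le3h_{p_j}(y_{j+1}-y_j)\le3g(y_j,y_{j+1})+6s_j^2.$$
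Adding these relations and using (15) again, we obtain
$$c'(p_j,p_{j+1})\le60\,c(y_j,y_{j+1}).$$
The induction hypothesis for $\mathcal L'$ and (14) now yield
$$\|p_q-p_0\|^2\le B_{d-1}(dN^2)^{\alpha_{d-1}}\cdot180AN\Sigma.$$
By (14) and (15), each of $\|x_0-p_0\|^2$, $\|p_q-y_q\|^2$ and $\|y_q-x_m\|^2$ is at most $27AN\Sigma$. In both cases of the theorem $\alpha_d=2\alpha_{d-1}+1$, so the triangle inequality gives (13).

Finally, for an orbit of projections, (2) gives $h_{x_i}(x_i-x_{i-1})=0$. By (1),
$$c(x_{i-1},x_i)\le2\|x_i-x_{i-1}\|^2.$$
Applying (13) to $x_1,\dots,x_m\in S$ and adding the first step, we obtain (12). □

## 4. The second result

Let $\mathcal I$ be a nonempty finite or countable set. Let $C_i\subset\mathbb R^n$, $i\in\mathcal I$, be convex polyhedra with
$$F=\bigcap_{i\in\mathcal I}C_i\ne\emptyset,$$
and let $P_i$ be the projection onto $C_i$.

Let $\mathcal L_i$ be the finite family of the affine hulls of those nonempty faces of $C_i$ which have dimension less than $n$. Here $C_i$ counts as one of its own faces. If $x\notin C_i$, then $P_i(x)$ lies in the relative interior of such a face, so
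$$P_i(x)=P_L(x)\quad\text{for some }L\in\mathcal L_i. \tag{16}$$
If $C_i$ is a half-space or a proper flat, then $\mathcal L_i$ has one member.

A *string* is a finite sequence $t=(t_1,\dots,t_p)$ in $\mathcal I$, and $P[t]=P_{t_p}\cdots P_{t_1}$. We write $i\in t$ if $i$ occurs in $t$. Let $w_0,w_1,\dots$ be finitely supported probability distributions on the set of strings, and put
$$P_{w_k}=\sum_tw_k(t)P[t].$$

We use two counts, each of which is replaced by 1 if it equals 0.

- If $i$ first occurs in $t$ at position $j$, then $\nu(t,i)$ is the cardinality of $\mathcal L_{t_1}\cup\dots\cup\mathcal L_{t_j}$.
- If $J$ is a finite interval of nonnegative integers, then $N(J)$ is the cardinality of the union of the $\mathcal L_i$ over all $i$ which occur in a string of positive weight at some iteration $k\in J$.

**Theorem 4.1.** *Let $\alpha=2^n-1$, or let $\alpha=2^{n-1}-1$ if all the sets $C_i$ are flats. Assume that for every nonempty finite set $D\subset\mathcal I$ at least one of the following conditions holds:*

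(a) $\displaystyle\sum_{k=0}^\infty\ \min_{i\in D}\ \sum_{t\ni i}w_k(t)\,\nu(t,i)^{-\alpha}=\infty$;

(b) *there are pairwise disjoint finite intervals $J_1,J_2,\dots$ such that*
$$\sum_{l=1}^\infty N(J_l)^{-\alpha}\min\Big\{1,\ \min_{i\in D}\sum_{k\in J_l}\sum_{t\ni i}w_k(t)\Big\}=\infty.$$

*Then every sequence $\{x_k\}_{k=0}^\infty\subset\mathbb R^n$ with $\sum_k\|x_{k+1}-P_{w_k}(x_k)\|<\infty$ converges to a point of $F$.*

For half-spaces and flats, $\nu(t,i)$ does not exceed the position of $i$ in $t$. For such sets the hypothesis on the weights in [16, Theorem 3.1] therefore implies (a). If $\mathcal I$ is finite, (b) holds whenever each index receives an infinite total weight.

**Proof.** Assume first that $x_{k+1}=P_{w_k}(x_k)$ for all $k$. Put $K=K_{n-1}$ and fix $z\in F$. Recall that
$$\|y-P_i(y)\|^2\le\|y-z\|^2-\|P_i(y)-z\|^2. \tag{17}$$
Define
$$\delta_{k,t}=\|x_k-z\|^2-\|P[t](x_k)-z\|^2,\qquad\delta_k=\|x_k-z\|^2-\|x_{k+1}-z\|^2.$$
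By (17) and convexity, $\delta_{k,t}\ge0$ and
$$\sum_tw_k(t)\delta_{k,t}\le\delta_k,\qquad\sum_k\delta_k\le\|x_0-z\|^2. \tag{18}$$

Let $i\in t$. Follow the string $t$ from $x_k$ up to the first occurrence of $i$, omitting the steps which do not move the point. By (16), (17) and Theorem 3.1,
$$\rho(x_k,C_i)^2\le K\nu(t,i)^\alpha\delta_{k,t}. \tag{19}$$
Together with (18) this gives
$$\rho(x_k,C_i)^2\sum_{t\ni i}w_k(t)\nu(t,i)^{-\alpha}\le K\delta_k. \tag{20}$$

Next let $J$ be a finite interval, $a=\min J$ and $\delta_J=\sum_{k\in J}\delta_k$. We claim that
$$\|x_b-x_a\|^2\le KN(J)^\alpha\delta_J,\qquad b\in J. \tag{21}$$
For every flat $L$ and every $y$,
$$\|y-P_L(y)\|^2=\|y-z\|^2-\|P_L(y)-z\|^2+2\langle P_L(y)-y,P_L(z)-z\rangle. \tag{22}$$
The last term is an affine function of $y$. By (17), it is nonpositive whenever $P_L(y)=P_i(y)$ for some $i$.

Let $k\in J$ and $w_k(t)>0$. Follow $t$ from $x_k$, omit the steps which do not move the point, and replace each remaining $P_i$ by a projection $P_L$ as in (16). We obtain a product $T_{k,t}$ of projections onto flats. It is an affine mapping, and $T_{k,t}(x_k)=P[t](x_k)$.

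By (22), when this product is applied to an arbitrary point $y$, the squared lengths of its steps add up to
$$\|y-z\|^2-\|T_{k,t}(y)-z\|^2+\varphi_{k,t}(y),$$
where $\varphi_{k,t}$ is affine and $\varphi_{k,t}(x_k)\le0$.

Choose independent random strings $\tau_k$ with distributions $w_k$, and set
$$X_a=x_a,\qquad X_{k+1}=T_{k,\tau_k}(X_k).$$
The mappings are affine and $\tau_k$ is independent of $X_k$. Hence $\mathbb EX_k=x_k$ and $\mathbb E\varphi_{k,\tau_k}(X_k)\le0$. Applying Theorem 3.1 to each realization and using Jensen's inequality twice, we obtain
$$\begin{aligned}
\|x_b-x_a\|^2\le\mathbb E\|X_b-x_a\|^2&\le KN(J)^\alpha\big(\|x_a-z\|^2-\mathbb E\|X_b-z\|^2\big)\\
&\le KN(J)^\alpha\big(\|x_a-z\|^2-\|x_b-z\|^2\big).
\end{aligned}$$
This proves (21).

Suppose that $W:=\sum_{k\in J}\sum_{t\ni i}w_k(t)>0$. By (18), there are $b\in J$ and $t\ni i$ with $w_b(t)>0$ and $\delta_{b,t}\le\delta_J/W$. Then (19) and (21) give
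$$\min\{1,W\}\,\rho(x_a,C_i)^2\le4KN(J)^\alpha\delta_J. \tag{23}$$

We now use (20) in case (a) and (23) in case (b). Since $\sum_k\delta_k<\infty$, in either case
$$\liminf_{k\to\infty}\ \max_{i\in D}\rho(x_k,C_i)=0.$$
This holds for every finite $D$, and the sequence $\{x_k\}$ is bounded. Hence it has a cluster point $x_*\in F$. The distances $\|x_k-x_*\|$ do not increase, so $x_k\to x_*$.

To include errors we use the comparison argument of [3]. The hypotheses are unaffected by discarding finitely many iterations. Hence the exact iterates started from $x_j$ at time $j$ converge to some $z_j\in F$. Each $P_{w_k}$ is nonexpansive, so
$$\limsup_{k\to\infty}\|x_k-z_j\|\le\sum_{k\ge j}\|x_{k+1}-P_{w_k}(x_k)\|.$$
The right-hand side tends to zero as $j\to\infty$. Thus $\{x_k\}$ is a Cauchy sequence and its limit belongs to $F$. □

Inequality (23) also gives a rate which involves no condition number. Consider exact iterates for $N$ consistent linear equations. Suppose that each equation receives total weight at least 1 in each of $q$ disjoint intervals, of any lengths. Then the first iterate of one of these intervals is within $2(KN^\alpha/q)^{1/2}\rho(x_0,F)$ of every hyperplane.

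## 5. The third result

Our example combines the slow rotation of [5, 10] with the imitation of many projections by long products of a few, as in [6, 11, 14]. The additional ingredient is that each extra dimension squares the number of projections that can be imitated, much as in Fourier–Motzkin elimination.

**Theorem 5.1.** *Let $n\ge2$ and $\beta=2^{n-2}$. There exist hyperplanes $C_1,C_2,\dots\subset\mathbb R^n$ through the origin, a unit vector $u\in C_1$ and a constant $\kappa>0$ with the following properties.*

(i) *For every $N\ge2^n$ there is a string $t$, whose set of entries is $\{1,\dots,N\}$, such that*
$$\|P[t](u)+u\|\le\kappa N^{-\beta}. \tag{24}$$

(ii) *If $N_k$ are natural numbers with $\sum_kN_k^{-\beta}<\infty$, then there are strings $t^k$, with set of entries $\{1,\dots,N_k\}$ for all large $k$, such that the sequence $x_0=u$, $x_{k+1}=P[t^k](x_k)$ does not converge.*

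**Proof.** A *progression of length $M$* is a list of vectors $a+jb$, $0\le j<M$. If $Z$ is a set of nonzero vectors, a *$Z$-product* is a nonempty product of projections onto hyperplanes $v^\perp$ with $v\in Z$.

*Step 1. Let $Z\subset\mathbb R^k\setminus\{0\}$ be a union of $p$ progressions of length $M^2$. Let finitely many $Z$-products $T$ and a number $\eta>0$ be given. Then there is a union $\tilde Z\subset\mathbb R^{k+1}\setminus\{0\}$ of $2p$ progressions of length $M$ such that each operator $T\oplus0$ is within $\eta$, in norm, of a $\tilde Z$-product.*

Every term of a progression $a+jb$, $0\le j<M^2$, has the form $v-v'$, where
$$v\in\{a+jb:0\le j<M\},\qquad v'\in\{-jMb:0\le j<M\}.$$
Let $\tilde Z$ be the image of these $2p$ shorter progressions under the affine mapping $v\mapsto(\epsilon v,-1)$, where $\epsilon>0$. The hyperplanes corresponding to $v$ and $v'$ intersect in
$$\{(y,\epsilon\langle v,y\rangle):\ y\in(v-v')^\perp\}.$$
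As $\epsilon\to0$, the projection onto this intersection tends to $P_{(v-v')^\perp}\oplus0$.

By von Neumann's theorem [13], for fixed $\epsilon$ the projection onto the intersection is the limit of the powers of the product of the two hyperplane projections. The convergence is in norm because the dimension is finite. It remains to choose $\epsilon$ small and then the powers large.

*Step 2. Construction of the hyperplanes.* Let $M$ be a natural number and $L=M^\beta$. For $0\le j\le L$ set
$$v_j=(1,-1+2j/L),\qquad v_{L+j}=(1-2j/L,1).$$
Put $u_j=v_j/\|v_j\|$ for $0\le j\le2L$. The vector $u=u_0$ does not depend on $M$, and $u_{2L}=-u$. The angle between $u_{j-1}$ and $u_j$ is at most $\theta:=2/L$. The lines $\mathbb Ru_j$, $1\le j\le2L$, have normal vectors which form two progressions of length $L$.

Identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}\subset\mathbb R^n$, and let $Q_j$ be the projection of $\mathbb R^n$ onto $\mathbb Ru_j$. Apply Step 1 successively $n-2$ times. We obtain a list $\mathcal H_M$ of $2^{n-1}M$ hyperplanes of $\mathbb R^n$ such that each $Q_j$ is within $L^{-2}$ of a product of projections onto members of $\mathcal H_M$.

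Let $C_1$ be a hyperplane containing $0$ and $u$. Let $C_2,C_3,\dots$ run through the lists $\mathcal H_1,\mathcal H_2,\mathcal H_4,\dots$ in this order. If $M$ is a power of two, then $\mathcal H_M$ occurs among the first $2^nM$ hyperplanes.

*Step 3. Proof of* (i). Choose a power of two $M$ with $2^nM\le N<2^{n+1}M$, and use the notation of Step 2.

Every $C_i$ contains a line of $\mathbb R^2$ through the origin. Hence we can assign each $i\le N$ to some $j\in\{1,\dots,2L\}$ with $\rho(u_j,C_i)\le\theta$. Let $q_j$ be the number of indices assigned to $j$. Let $U_j$ be the product of the corresponding projections in any order, with $U_j=I$ if $q_j=0$. Put
$$\mu_j=\langle U_ju_{j-1},u_j\rangle.$$

The squared lengths of the $q_j$ steps leading from $u_{j-1}$ to $U_ju_{j-1}$ add up to
$$1-\|U_ju_{j-1}\|^2\le1-\mu_j^2\le2(1-\mu_j).$$
Each of these steps is orthogonal to a hyperplane lying within $\theta$ of $u_j$. So it changes the inner product with $u_j$ by at most $\theta$ times its length. Therefore
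$$1-\mu_j\le\frac{\theta^2}2+\theta\sqrt{2q_j(1-\mu_j)}\le\frac{\theta^2}2+q_j\theta^2+\frac{1-\mu_j}2,$$
that is, $1-\mu_j\le(1+2q_j)\theta^2$.

The operator $T=Q_{2L}U_{2L}\cdots Q_1U_1$ maps $u$ to $-\mu_1\cdots\mu_{2L}\,u$. Since $|\mu_j|\le1$ and $N\le2^{n+1}L$,
$$\|Tu+u\|\le\sum_{j=1}^{2L}(1-\mu_j)\le(2L+2N)\theta^2\le(8+2^{n+4})/L.$$
Replace each $Q_j$ in $T$ by its approximating product. This changes $T$ by at most $2/L$. The result is an operator $P[t]$, where the set of entries of $t$ is $\{1,\dots,N\}$. As $L\ge(2^{-n-1}N)^\beta$, we obtain (24) with $\kappa$ depending only on $n$.

*Step 4. Proof of* (ii). Choose $k_0$ such that $N_k\ge2^n$ for $k\ge k_0$ and $\kappa\sum_{k\ge k_0}N_k^{-\beta}\le1/2$. Put $t^k=(1)$ for $k<k_0$, so that $x_{k_0}=u$. For $k\ge k_0$ take $t^k$ from (i) with $N=N_k$. The operators $P[t^k]$ are linear and nonexpansive, so (24) yields
$$\|x_k-(-1)^{k-k_0}u\|\le1/2,\qquad k\ge k_0.$$
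Hence $\{x_k\}$ does not converge. □

For large $N$ the orbit in (i) moves a distance of at least 1, while the squared lengths of its steps add up to $1-\|P[t](u)\|^2\le2\kappa N^{-\beta}$. Taking $n=d+1$, we see that for $d\ge1$ the exponent $2^d-1$ in Theorem 3.1 cannot be replaced by any number smaller than $2^{d-1}$.

Call a sequence of natural numbers $N_k\to\infty$ *admissible in $\mathbb R^n$* if the following holds for every sequence of hyperplanes with a common point and every $x_0$. Whenever the set of entries of $t^k$ is $\{1,\dots,N_k\}$ for all large $k$, the iterates $x_{k+1}=P[t^k](x_k)$ converge to a common point of the hyperplanes. Theorems 4.1 and 5.1 give the following conclusion.

**Corollary 5.2.** *Let $n\ge2$ and $N_k\to\infty$. The sequence $\{N_k\}$ is admissible in $\mathbb R^n$ if $\sum_kN_k^{-(2^{n-1}-1)}=\infty$, and it is not admissible if $\sum_kN_k^{-2^{n-2}}<\infty$. In particular, it is admissible in the plane if and only if $\sum_k1/N_k=\infty$.*
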